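# A SHORT PROOF OF THE TRIPLE LIMIT THEOREM OF OPTIMAL STOPPING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Rewards $x_1,x_2,\ldots$ are offered one at a time, and exactly one must be accepted, without knowledge of the future. If there is a last offer, backward induction gives the best expected reward. If there is none, the values of the finite problems may converge to the wrong number. For example, toss a fair coin and let $x_n=-2^n$ if the first $n$ tosses are heads, and $x_n=0$ otherwise. Every bounded rule has expected reward $-1$, while waiting for the first tail gives $0$. How can the true value be recovered from finite problems?

The answer is the triple limit theorem of Chow and Robbins ([1], theorem 9), which they credit largely to Siegmund. Suppose only that each $x_n$ has an integrable negative part. Cut the rewards off below at $a$ and above at $b$, and solve the problem with horizon $N$. The true value is obtained by letting $N\to\infty$, then $a\to-\infty$, then $b\to\infty$.

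We prove this in the same generality, infinite values included. The "fundamental theorem" of [1] (theorem 1 there) comes out of the proof instead of being used in it. The only tools are elementary properties of conditional expectation, Fatou's lemma, and monotone and dominated convergence. The difficult step is to show that a certain rule eventually stops. In [1] this is done with martingale convergence theory, and here it follows from the single inequality (13).

## 2. Definition of the $\gamma_n$ and $y_n$ sequences

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be sub-$\sigma$-fields in a probability space $(\Omega,\mathcal F,P)$, and let $x_n$ be an $\mathcal F_n$-measurable random variable with $E(x_n^-)<\infty$. All relations between random variables are meant almost surely. A *stopping variable* (s.v.) is an almost surely finite stopping time. Write $C_n$ for the class of s.v.'s $t\ge n$ with $E(x_t^-)<\infty$; it contains every bounded s.v. $t\geq n$. The quantities to be found are

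$$\gamma_n=\operatorname*{ess\,sup}_{t\in C_n}E(x_t\mid\mathcal F_n),\qquad v_n=\sup_{t\in C_n}E(x_t).\tag{1}$$

For $a<0<b$ put $x_n(b)=\min(x_n,b)$ and $x_n(a,b)=\max(x_n(b),a)$. With $t$ ranging over s.v.'s, set

$$\gamma_n^N(a,b)=\operatorname*{ess\,sup}_{n\le t\le N}E(x_t(a,b)\mid\mathcal F_n),\qquad v_n^N(a,b)=\sup_{n\le t\le N}E(x_t(a,b)).\tag{2}$$

We recall two standard facts with their proofs. First, let $w_m,\ldots,w_N$ be adapted and integrable, and let $t\ge m$ be a s.v. If $E(w_{n+1}\mid\mathcal F_n)\le w_n$ on $[t>n]$ for $m\le n<N$, then

$$E(w_{\min(t,N)}\mid\mathcal F_m)\le w_m,\tag{3}$$

and equality in the hypothesis gives equality in (3). This is seen by taking conditional expectations in

$$w_{\min(t,N)}=w_m+\sum_{n=m}^{N-1}I_{[t>n]}(w_{n+1}-w_n).$$

Second, (2) is computed by backward induction:

$$\gamma_N^N(a,b)=x_N(a,b),\qquad \gamma_n^N(a,b)=\max\big(x_n(a,b),\,E(\gamma_{n+1}^N(a,b)\mid\mathcal F_n)\big)\quad(n<N),\tag{4}$$

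and $E(\gamma_n^N(a,b))=v_n^N(a,b)$. Indeed, let $\{w_n\}$ solve this recursion. By (3), $E(x_t(a,b)\mid\mathcal F_m)\le w_m$ whenever $m\le t\le N$, with equality when $t$ is the first $n\ge m$ such that $w_n=x_n(a,b)$.

By (2), $\gamma_n^N(a,b)$ is nondecreasing in each of $N$, $a$ and $b$. We may therefore define

$$u_n(a,b)=\lim_{N\to\infty}\gamma_n^N(a,b),\qquad y_n(b)=\lim_{a\to-\infty}u_n(a,b),\qquad y_n=\lim_{b\to\infty}y_n(b).\tag{5}$$

We let $a$ and $b$ run through the integers; by monotonicity, other sequences give the same limits. We have $u_n(a,b)\ge a$ and

$$-x_n^-\le x_n(b)\le y_n(b)\le u_n(a,b)\le b,\tag{6}$$

so $y_n(b)$ is integrable. Expectations and conditional expectations commute with the limits in (5), by dominated convergence for the first two and monotone convergence for the third. Hence (4) gives in turn

$$u_n(a,b)=\max\big(x_n(a,b),\,E(u_{n+1}(a,b)\mid\mathcal F_n)\big),\tag{7}$$

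$$y_n(b)=\max\big(x_n(b),\,E(y_{n+1}(b)\mid\mathcal F_n)\big),\tag{8}$$

$$y_n=\max\big(x_n,\,E(y_{n+1}\mid\mathcal F_n)\big).\tag{9}$$

Call a sequence *bounded* if one constant bounds the absolute values of all its terms. By (7), $\{u_n(a,b)\}$ is a bounded supermartingale. Our task is to show that $y_n=\gamma_n$.

## 3. Four lemmas

Throughout this section $m\ge1$ is fixed.

**Lemma 1.** *For every $t\in C_m$,*

$$E(x_t\mid\mathcal F_m)\le E(y_t\mid\mathcal F_m)\le y_m.\tag{10}$$

**Proof.** The first inequality holds because $x_n\le y_n$. By (6), (3) and bounded convergence,

$$E(y_t(b)\mid\mathcal F_m)\le E(u_t(a,b)\mid\mathcal F_m)\le u_m(a,b).$$

Let $a\to-\infty$ and then $b\to\infty$. Monotone convergence applies on the left, since $y_t(b)\ge-x_t^-$. ∎

**Lemma 2.** *If $\{w_n\}_{n\ge m}$ is a bounded supermartingale with $w_n\ge x_n(b)$ for all $n\ge m$, then $w_m\ge y_m(b)$.*

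**Proof.** Choose an integer $a<0$ which is a lower bound for all the $w_n$. Then $w_n\ge x_n(a,b)$, so (2) and (3) give $w_m\ge\gamma_m^N(a,b)$ for every $N\geq m$. Therefore

$$w_m\ge u_m(a,b)\ge y_m(b).\qquad∎\tag{11}$$

Now fix $b$ and $\epsilon>0$, and define

$$s=\inf\{n\ge m:\ x_n(b)\ge y_n(b)-\epsilon\},\qquad\inf\emptyset=\infty.\tag{12}$$

**Lemma 3.** $P[s<\infty]=1$.

**Proof.** The sequence $h_n=P(s=\infty\mid\mathcal F_n)$, $n\ge m$, is a martingale with values in $[0,1]$. On the $\mathcal F_n$-event $[s\le n]$ we have $h_n=0$, and on $[s>n]$ we have $x_n(b)<y_n(b)-\epsilon$. In both cases (6) gives, for every $a$,

$$x_n(b)\le u_n(a,b)-\epsilon h_n\qquad(n\ge m).\tag{13}$$

The right side is a bounded supermartingale, so by lemma 2,

$$\epsilon h_m\le u_m(a,b)-y_m(b).$$

As $a\to-\infty$ this difference tends to $0$, because $y_m(b)$ is finite. Hence $P[s=\infty]=E(h_m)=0$. ∎

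**Lemma 4.** *The s.v. $s$ belongs to $C_m$, and*

$$E(x_s\mid\mathcal F_m)\ge y_m(b)-\epsilon.\tag{14}$$

**Proof.** Let $n\ge m$. On $[s>n]$ we have $y_n(b)>x_n(b)$, so $y_n(b)=E(y_{n+1}(b)\mid\mathcal F_n)$ there by (8). The case of equality in (3) gives

$$E(y_{\min(s,N)}(b)\mid\mathcal F_m)=y_m(b)\qquad(N\ge m).$$

By lemma 3 the nonnegative variables $b-y_{\min(s,N)}(b)$ converge to $b-y_s(b)$. Fatou's lemma yields $E(y_s(b)\mid\mathcal F_m)\ge y_m(b)$. Since $y_s(b)\le b$ and $y_m(b)$ is integrable, $y_s(b)$ is integrable. Both assertions now follow from $x_s\ge x_s(b)\ge y_s(b)-\epsilon$. ∎

## 4. The main theorem

**Theorem.** *Let $\{x_n\}$ be adapted to $\{\mathcal F_n\}$, with $E(x_n^-)<\infty$ for each $n$. Then for every $n\ge1$, the value $+\infty$ being allowed,*

(a) $\displaystyle\gamma_n=\lim_{b\to\infty}\ \lim_{a\to-\infty}\ \lim_{N\to\infty}\gamma_n^N(a,b)$;

(b) $\gamma_n=\max\big(x_n,E(\gamma_{n+1}\mid\mathcal F_n)\big)$;

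(c) $\displaystyle v_n=E(\gamma_n)=\lim_{b\to\infty}\ \lim_{a\to-\infty}\ \lim_{N\to\infty}v_n^N(a,b)$.

**Proof.** Take $m=n$ in lemmas 1 and 4. The inequalities (10) and (14), and their expectations, give

$$y_n(b)-\epsilon\le\gamma_n\le y_n,\qquad E(y_n(b))-\epsilon\le v_n\le E(y_n).\tag{15}$$

Letting $\epsilon\to0$ and $b\to\infty$ we get $\gamma_n=y_n$, which is (a), and $v_n=E(y_n)$. Part (b) is now (9). The rest of (c) follows on taking expectations in (5). ∎

The hypotheses of the theorem remain in force in the two corollaries.

**Corollary 1.** *Among the adapted sequences $\{w_n\}$ such that $w_n\ge x_n$ and $E(w_t\mid\mathcal F_n)\le w_n$ for all $n$ and all $t\in C_n$, the smallest is $\{\gamma_n\}$.*

**Proof.** By lemma 1 and (a), $\{\gamma_n\}$ is such a sequence. Any other satisfies $w_n\ge E(x_t\mid\mathcal F_n)$ for all $t\in C_n$, so $w_n\ge\gamma_n$. ∎

**Corollary 2.** *Let $\mathcal F_n$ be generated by $x_1,\ldots,x_n$. If $\{x_n\}$ is a Markov sequence, then $\gamma_n$ is a Borel function of $x_n$. If the $x_n$ are independent, then $v_n=E(\max(x_n,v_{n+1}))$.*

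**Proof.** In the Markov case, induction in (4) shows that $\gamma_n^N(a,b)$ is a Borel function of $x_n$, and by (a) so is $\gamma_n$. Under independence it follows that $E(\gamma_{n+1}\mid\mathcal F_n)=v_{n+1}$, and it remains to take expectations in (b). ∎

## 5. Remarks on earlier proofs

1. The statements in section 4 are all due to [1]. Part (a) is its theorem 9, and (b) and (c) make up its theorem 1 and corollary 1 of theorem 9. Our corollaries are its corollary 1(a) of theorem 5 and corollary 2 of theorem 9. The supermartingale approach to optimal stopping goes back to Snell [8].

2. In [1] the three limits are treated separately, in theorem 3, lemma 9 and corollary 2 of theorem 5. The limit in $a$ (lemma 9) is the hard one. Its proof uses almost sure convergence of a stopped martingale and then Lévy's convergence theorem, which gives, in our notation, $\limsup_n y_n(b)=\limsup_n x_n(b)$. It ends by applying a comparison theorem (theorem 7). That rests on the regularity theory of theorem 5 and lemmas 6 and 7, and through them on theorem 1 and lemmas 1–3. None of these results is used above. We never examine the limiting behavior of $x_n$ or $y_n(b)$ as $n\to\infty$, and we never need to identify $u_n(a,b)$ or $y_n(b)$ as the value of a stopping problem.

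3. The modern treatment shortens lemmas 1–3 of [1] by observing that the variables $E(x_t\mid\mathcal F_n)$ form an upward directed family ([7], chapter VI; [5], section 1). This already gives a short proof of (b) and of $v_n=E(\gamma_n)$, and no gain in length is claimed for those two assertions taken alone. It does not deal with the limit in $a$. The present proof needs neither directed families nor the existence theorem for essential suprema. Indeed, (10) and (14) with $\epsilon=1/b$ show that $y_n$ is both an upper bound for the family in (1) and the supremum of countably many of its members.

4. Equality of upper limits is still used to prove that $\epsilon$-optimal rules are finite. See Grigorova and Aldalbahi ([3], lemma 3.2 and theorem 3.1), who treat nonnegative rewards and nonlinear evaluations. The plan of constructing a solution of the recursion and then verifying it by Fatou's lemma, as in lemma 4, is standard. Jelito and Stettner follow it for a risk-sensitive Markov problem, for which they also prove a truncation theorem ([4], theorems 3.3 and 4.4). In their setting a running cost bounded away from zero forces the rules to be finite. No such assumption is available here.

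5. Lemma 3 draws on two earlier ideas. Lemma 8 of [1] subtracts $\epsilon$ times the conditional probability of never stopping. It concerns $\gamma_n$ itself and relies on nearly optimal s.v.'s, whose existence for $y_n(b)$ is exactly what has to be proved. The device of perturbing a least supermartingale majorant and then appealing to minimality belongs to Maingueneau's penalization method ([6]; see [5], section 2.1). In general $\{y_n(b)\}$ is not the least supermartingale majorant of $\{x_n(b)\}$: in the coin example $y_n(b)=0$, although $\{x_n\}$ is itself a martingale. What is added here is the observation that it suffices for $y_n(b)$ to be the infimum of the *bounded* supermartingale majorants, since subtracting $\epsilon h_n$ preserves boundedness.

6. The triple limit theorem also appears in chapter 4 of the monograph [2]. That reference is given from memory, and the step-by-step comparison in remark 2 is with [1]. I know of no earlier proof of the theorem along the lines of lemmas 2 and 3.
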